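# A Multi-Scale Random Perturbation Algorithm with the Optimal Non-Asymptotic Rate for Zeroth-Order Optimization in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many function measurements a randomized algorithm needs to find a point with $\|\nabla f\|\le\epsilon$ for a smooth non-convex objective on $\mathbb R^3$. If the gradient is Lipschitz, the number is $\epsilon^{-(\sqrt{13}-1)/2+o(1)}$. If the Hessian is Lipschitz as well, it is $\epsilon^{-\sqrt{3/2}+o(1)}$. These exponents hold for exact measurements, for additive noise under common random numbers, and for sufficiently small independent noise. Our algorithm perturbs the iterate on all length scales and draws its sampling effort from a law with a truncated Cauchy-type tail. Our lower bound holds even when each measurement reveals all derivatives of the objective. For randomized algorithms, this settles the three-dimensional case of a question of Hollender and Zampetakis, up to the $o(1)$ in the exponent.

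## 1 Introduction

We consider the stochastic optimization problem

$$\text{find } x\in\mathbb R^d \text{ with } \|\nabla f(x)\|\le\epsilon,\qquad f(x)=\mathbb E\,F(x,\xi),\tag{1}$$

where $f$ is smooth, bounded below and possibly non-convex. Only measurements $F(x,\xi)$ at chosen points are available.

The standard methods for (1) perturb the current parameter at random and turn the measurements into a gradient estimate. Examples are simultaneous perturbation stochastic approximation (SPSA) [12] and the Gaussian smoothed functional algorithm (GSF), analyzed non-asymptotically in [7].

Mondal, Prashanth and Bhatnagar [10] seek faster convergence through a different perturbation law, the truncated Cauchy distribution. Under common random numbers, their algorithm (TCSF) has the guarantee $\mathbb E\|\nabla f\|^2=O(N^{-1}+\sigma N^{-1/2})$ after $N$ iterations, where $\sigma^2$ is the variance of the sample gradient. GSF has the same guarantee. For additive noise $\sigma=0$, and both bounds are $O(N^{-1})$.

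This leaves open how much can be gained from *any* way of randomizing the measurement points. When $d$ may grow polynomially in $1/\epsilon$, the exponent cannot be improved [5]. In the plane, the optimal number of exact measurements is of order $\epsilon^{-1}$, and a deterministic method attains it [8]. The first open question of [8] asks for the complexity in fixed dimension $d\ge3$, and singles out $d=3$. We answer it for randomized algorithms in that dimension.

**Our contributions.** Let $\beta=2$ refer to objectives with a Lipschitz gradient, and $\beta=3$ to those that also have a Lipschitz Hessian. Put

$$e_2=\frac{\sqrt{13}-1}{2}=1.3027\ldots,\qquad e_3=\sqrt{3/2}=1.2247\ldots.$$

*(a) Multi-scale perturbations:* We give an algorithm that solves (1) on $\mathbb R^3$ with $\epsilon^{-e_\beta-o(1)}$ measurements.

*(b) Matching lower bound:* Every randomized algorithm needs $\epsilon^{-e_\beta+o(1)}$ measurements, even with access to all derivatives.

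*(c) Optimal non-asymptotic rate:* Under common additive noise, the minimax value of $\mathbb E\|\nabla f\|^2$ is $N^{-(1+\sqrt{13})/3+o(1)}$ for $\beta=2$ and $N^{-\sqrt{8/3}+o(1)}$ for $\beta=3$.

*(d) Independent noise:* The exponents $e_\beta$ remain exact under independent noise of standard deviation $O(\epsilon^{\beta/(\beta-1)})$.

**Comparison to related works.** The study of stationary points in fixed dimension began with Vavasis [13]. Bubeck and Mikulincer [4] introduced gradient flow trapping on the cube. On $\mathbb R^d$, the trapping method of [8] uses $O(\epsilon^{-(d-1)})$ measurements. For $d=3$ and $\beta=2$, the results of [8] therefore leave the exponent between $1$ and $2$. For $\beta=3$, cubic regularization [11] gives the exponent $3/2$.

More recently, [15] develops trapping under higher-order smoothness. The preprint [16] studies the optimality of gradient descent in fixed dimension and the gain from randomization on the cube, and [17] treats randomized box-constrained problems with a second-order oracle. To the best of our knowledge, the randomized exponent on $\mathbb R^3$ was not known for either smoothness class. Noise of constant size is a different regime, for which we refer to [2].

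Several of our ingredients have earlier sources. Sampling before descending is due to Aldous [3]. Cuts and hidden descending valleys appear in [13, 4, 8]. Our partial order is Ekeland's [6], which is used as "reachability" in [8]. The hitting estimate for probes is of the type proved by Lyons [9] for percolation on trees. The lower bound borrows the adversary viewpoint of [1] and the directed random walks of [14]. What is new is the combination of two resolutions with branching probes, and the recursive instance that matches it.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 proves them. Section 5 concludes.

## 2 Descent with multi-scale random perturbations

Fix $\beta\in\{2,3\}$.

**Assumption A1.** The objective $f:\mathbb R^3\to\mathbb R$ satisfies $f(0)-\inf f\le1$, and $\nabla^jf$ is $1$-Lipschitz for $1\le j\le\beta-1$.

**Assumption A2.** $F(x,\xi)=f(x)+\xi$, and two measurements may share the same $\xi$.

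Under A2, two measurements give $f(x)-f(0)$ exactly. We call this one *query*. Only queries are counted, and computation is unrestricted.

Define

$$\mathcal T(\theta)=1-\frac{1}{\beta(1+\beta\theta/3)}.\tag{2}$$

Its positive fixed point is $\theta_\beta=e_\beta(\beta-1)/\beta$. Thus $\theta_2=(\sqrt{13}-1)/4$ and $\theta_3=\sqrt{2/3}$. We have $\mathcal T(\theta)<\theta$ for $\theta>\theta_\beta$.

Throughout, $n$ is a large parameter. The signs $\lesssim$ and $\gtrsim$ hide constants and fixed powers of $\log n$, while $O(\cdot)$ and $\asymp$ hide only constants. We write $a\ll b$ if $a/b$ is at most a fixed negative power of $n$. An event holds *with high probability* (w.h.p.) if its failure probability decays faster than every power of $n$.

### 2.1 Descent problems

We work with a rescaled objective $g$ for which $\nabla^{\beta-1}g$ is $1$-Lipschitz.

**Definition 1.** A *descent problem* $(\Phi,U,x,n)$ of order $k$ consists of

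- a function $\Phi=g+\varphi$, where $\varphi$ is known and $k$-Lipschitz;
- a known closed set $U$ and a point $x\in U$ such that $\Phi>\Phi(x)$ on $\partial U$;
- a depth $n\ge1$.

A *solution* is either a point $y\in U$ with $\Phi(y)\le\Phi(x)-n$, or a point with $\|\nabla g\|\le A_k$. We call the latter *stationary*.

An exponent $\theta$ is *attainable* if, for each $k$, there are a constant $A_k$ and an algorithm that always returns a solution and makes at most $A_kn^\theta$ queries in expectation.

Lemma 1 below shows that $\theta=1$ is attainable. The rest of this section turns a solver with exponent $\theta\in(\theta_\beta,1]$, called the *old solver*, into a faster one.

### 2.2 Two resolutions

A *cell* is a closed dyadic cube of side $s\ge1$. Two cells of equal side are adjacent if they intersect. With $O(1)$ queries at a fixed, rescaled pattern of nodes, we can interpolate $g$ on a cell $C$ by a polynomial $P_C$ of degree at most $\beta-1$. By Taylor's theorem, the error on $C$ is $O(s^\beta)$ in value and $O(s^{\beta-1})$ in gradient.

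If $C$ meets $U$, its *representative* $z_C$ is a fixed minimizer of $P_C+\varphi$ on $C\cap U$. To *evaluate* $C$ is to compute $z_C$ and $\Phi(z_C)$, which takes $O(1)$ queries. Cells that miss $U$ are discarded. For a sufficiently large constant $a_0$,

$$\Phi(z_C)\le\min_{C\cap U}\Phi+\frac{a_0s^\beta}{10},\qquad \operatorname{diam}C\le\frac{a_0s^\beta}{20}.\tag{3}$$

We use *fine* cells of side $v$ and *coarse* cells of side $w=\rho v$, where $v$ is a power of $2$ and $\rho$ is a power of $4$. Put $R=a_0v^\beta$ and $h=a_0w^\beta$. Choose $v$ and $\rho$ so that

$$\rho^3\asymp R^\theta,\qquad n\asymp h^{1+\theta-\mathcal T(\theta)}.\tag{4}$$

The old solver then handles depth $O(R)$ at expected cost $O(\rho^3)$. Since $h\asymp R^{1+\beta\theta/3}$, we also have

$$n/v\asymp h^\theta,\qquad R\ll\rho^{3/2}w,\qquad \rho^2w\ll n.\tag{5}$$

The second relation amounts to $5\theta/6+1/\beta>1$. The third follows from $\theta(1-\beta/3)<1-1/\beta$. Both inequalities hold for $\theta_\beta\le\theta\le1$. Let $\lambda=\lceil\log^3n\rceil$.

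**Preparation.** Given $(\Phi,U,x_0,n)$, replace $\Phi$ by $\Phi+\|\cdot-x_0\|$. It now suffices to find $x\in U$ with $\Phi(x)\le\Phi(x_0)$ such that

$$\Phi(x)\le\Phi(x_0)-n\quad\text{or}\quad\|x-x_0\|\ge n.\tag{6}$$

A dyadic cube $Q$ has *size* $m$ if its side is $mw$. We write $Q^+$ for the concentric cube with three times the side. Take a power of two $M$ with $4n\le Mw<8n$. Let $\Omega=Q_0^+$, where $Q_0\ni x_0$ has size $M$.

Evaluate $\lambda\rho M$ uniformly random coarse cells of $\Omega$. Starting from the lowest point among their representatives and $x_0$, descend by $2h$ with the old solver. Call the result $x_1$, and define

$$S=\{\text{coarse cells }C\subset\Omega\text{ meeting }U:\ \Phi(z_C)\le\Phi(x_1)+h\}.$$

We never list $S$, but we can test membership in it with $O(1)$ queries.

### 2.3 Prices, probes and cuts

For a dyadic cube $Q\subset\Omega$ of size $1\le m\le M$, let $s(Q)$ be the number of cells of $S$ in $Q^+$, and put

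$$\tau(Q)=\max(\rho^3,m^2/\rho).$$

Estimate $s(Q)$ from $\lceil\lambda m^3/\tau(Q)\rceil$ uniformly random coarse cells of $Q^+$, and call the estimate $\hat s(Q)$. For $m=M$, set $\hat s(Q)=0$. The samples are drawn in advance and are evaluated only when needed.

Call $Q$ *heavy* if $\hat s(Q)>\tau(Q)$, and *light* otherwise. Its *price* is

$$p(Q)=\sqrt{\rho^3\max(\hat s(Q),\tau(Q))}\ \ge\ \max(\rho^3,\rho m).$$

Equality holds for light cubes. Computing $p(Q)$ costs $O(\lambda\max(\rho^3,\rho m))$ queries. A light cube of size greater than $\rho^2$ is called a *root*.

**Probes.** A probe of $Q$ is the call $\mathrm{Probe}(Q,p(Q))$. The procedure $\mathrm{Probe}(Q,q)$ has two cases.

- Suppose $Q$ is light and has size at most $\rho^2$. Sample $\lambda\rho^3$ coarse cells of $Q^+$, and explore every connected component of $S\cap Q^+$ that is hit. Then evaluate each fine cell in these components independently with probability $\rho^{-3}$. We call the evaluated fine cells *probed*.
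- Otherwise, consider each of the eight subcubes $Q'$ that is not a root. Put $q'=\min(q,p(Q'))$, and call $\mathrm{Probe}(Q',q')$ independently with probability $q'/q$.

**Cuts.** Let $z\in S$, and let $Q$ be the cube of size $m$ containing it. Write $Z(z,m)$ for the component of $z$ in $S\cap Q^+$. For a power of two $m\in[\rho^{3/2},\rho^2]$, say that $z$ is *thin at $m$* if

$$|Z(z,m)|<m^3/\rho^3.$$

Breadth-first search tests this with $O(m^3/\rho^3)=O(\rho m)$ queries. A cell of $S$ that is thin at no such $m$ is *fat*.

Write $y\preceq x$ if $y\in U$ and $\Phi(y)+\|y-x\|\le\Phi(x)$. This is a partial order.

Suppose $z$ is thin at $m$, and put $Z=Z(z,m)$. Let $Q_i$ be $Q$ enlarged by $i$ coarse cells on each side. Each coarse cell meets at most two of the surfaces $\partial Q_i$. Hence, for some $m/2\le i<m$, at most $4|Z|/m$ cells of $Z$ meet $\partial Q_i$.

A *cut* covers $\partial Q_i\cap\bigcup Z$ with $O(\rho^2|Z|/m)=O(\rho m)$ fine cells and evaluates them. If some representative is $\preceq x$, where $x$ is the current iterate, the iterate moves there. Otherwise the cut ends the run by finding a stationary point, as described in Lemma 3.

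**Algorithm 1: Multi-scale random perturbation descent**

Perform the preparation and set $x=x_1$. Stop as soon as (6) holds or a stationary point is found. Until then, repeat the following four operations, storing all evaluations.

1. **Search.** Call a fine cell $C$ *active* if $\Phi(z_C)+2\|z_C-x\|\le\Phi(x)+R$. Run breadth-first search through active cells, starting from a cell containing $x$. On reaching an active cell $C$:
   - If $z_C\preceq x$ and $z_C\ne x$, set $x=z_C$ and restart the search from $C$.
   - Otherwise, if $C$ has been opened before, continue the search.
   - Otherwise, *open* $C$ by evaluating its neighbors, and go to operation 2. We call this a *step at $C$*.

   If the search exhausts its component $\mathcal C$, call the old solver on $(\Phi+2\|\cdot-x\|,\ U\cap\bigcup\mathcal C,\ x,\ R)$.
2. **Budget.** Draw $b\in[1,n^2]$ with $\mathbb P(b\ge t)=1/t$ for $1\le t\le n^2$.
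3. **Cut.** Go through the powers of two $m\in[\rho^{3/2},\rho^2]$ with $\rho m\le b$ in increasing order. Make a cut at the first $m$, if any, at which the coarse cell containing $C$ is thin.
4. **Probe.** Run $\lambda$ probes of each cube $Q\supset C$ with $p(Q)\le b$. If $b\ge\rho^3$, move to a $\preceq$-minimal point $x'$ among $x$ and the probed representatives that are $\preceq x$. Then move to the output of the old solver on $(\Phi+\|\cdot-x'\|,U,x',2R)$.

**Motivation for the budget law.** The tail of $b$ is that of the modulus of a Cauchy variable, truncated at $n^2$. An operation of cost $t$ is therefore tried about once in $t$ steps, while the mean budget is only logarithmic.

## 3 Convergence results

### 3.1 Non-asymptotic upper bound

**Theorem 1.** Assume A1 and A2. For every $\zeta>0$, there is a randomized algorithm that always returns a point with $\|\nabla f\|\le\epsilon$ and makes $O_\zeta(\epsilon^{-e_\beta-\zeta})$ measurements in expectation.

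*Proof.* See Section 4.1.

### 3.2 Optimality of the rate

**Theorem 2.** Let $\zeta>0$, and let $\epsilon$ be sufficiently small. Suppose a randomized algorithm makes at most $N$ queries and, for every $C^\infty$ function satisfying A1, finds a point with $\|\nabla f\|\le\epsilon$ with probability at least $2/3$. Then $N\ge\epsilon^{-e_\beta+\zeta}$. This holds even if a query returns the exact value and all derivatives of $f$.

*Proof.* See Section 4.2.

**Corollary 1.** Under A1 and A2, with the infimum taken over algorithms making $N$ measurements,

$$\inf_{\hat x}\ \sup_f\ \mathbb E\|\nabla f(\hat x)\|^2=N^{-2/e_\beta+o(1)}.$$

**Corollary 2.** Assume A1, and let the measurements have independent centered errors of variance at most $\sigma_0^2$. For every $\zeta>0$, problem (1) can be solved with probability at least $2/3$ using

$$O_\zeta\Big(\epsilon^{-e_\beta-\zeta}\big(1+\sigma_0^2\,\epsilon^{-2\beta/(\beta-1)}\big)\Big)$$

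measurements. In particular, $e_\beta$ is the optimal exponent when $\sigma_0=O(\epsilon^{\beta/(\beta-1)})$.

*Proofs.* See Section 4.3.

**Remark 1 (Comparing with GSF and TCSF).** Under A2, the bounds of [7, 10] are $O(N^{-1})$. The optimal exponents in Corollary 1 are approximately $1.535$ and $1.633$. Theorem 2 also limits every other perturbation law and step-size rule in dimension three.

**Remark 2 (Origin of the exponents).** Both proofs balance three quantities: the cost of a subproblem of depth $R$, the number of fine cells in a coarse cell, and the number of coarse cells needed to hide the exit of that subproblem. The balance gives the map $\mathcal T$ in (2). Its fixed point solves a quadratic equation.

## 4 Convergence proofs

### 4.1 Proof of Theorem 1

**Lemma 1.** The exponent $1$ is attainable.

*Proof.* Interpolate $g$ by a polynomial $P$ on $x+[-1,1]^3$, so that $\|\nabla g-\nabla P\|\le a_1$ there for a constant $a_1$. If $\|\nabla P\|\le a_1+k+1$ somewhere in this cube, return that point as stationary.

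Otherwise, follow the unit-speed steepest descent curve of $P$ for unit time. Along it, $\Phi$ decreases at rate at least $1$, so the curve cannot meet $\partial U$. Repeat this $\lceil n\rceil$ times. ∎

We now analyze Algorithm 1 for large $n$. Bounded $n$ is covered by Lemma 1.

**Lemma 2.** W.h.p., $|S|\le M^2/\rho$, and every cube $Q$ satisfies

$$\tfrac12\max(s,\tau)\le\max(\hat s,\tau)\le2\max(s,\tau),\qquad Q\text{ heavy}\ \Rightarrow\ s\ge\tau/2.\tag{7}$$

*Proof.* The set $S$ is an initial segment when the coarse cells are ordered by $\Phi(z_C)$. It contains none of the cells sampled in the preparation. The probability that this sample misses the lowest $\lfloor M^2/\rho\rfloor$ cells is at most $e^{-c_0\lambda}$ for a constant $c_0>0$. This proves the first claim, and hence (7) for size $M$.

For smaller cubes, Chernoff's inequality gives $|\hat s-s|\le\frac12\max(s,\tau)$ except with probability $2e^{-c_0\lambda}$. There are polynomially many cubes. ∎

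From now on we condition on the event in Lemma 2. Since $s$ and $\tau$ increase with the cube,

$$Q'\subset Q\quad\Rightarrow\quad p(Q')\le2p(Q).\tag{8}$$

We record four facts about the run.

**(F1)** Every move goes to a $\preceq$-smaller point. Hence the polygon through the iterates, excluding the terminal one, has length at most $n$.

**(F2)** A cell containing $x$ is active, by (3). An active cell that causes no move has $\|z_C-x\|\le R$.

**(F3)** If $y\in U$ and $\Phi(y)\le\Phi(x_1)+R$, then every coarse cell of $\Omega$ containing $y$ belongs to $S$. This follows from (3) and $R\le h/2$. In particular, every step takes place in a cell of $S$.

**(F4)** If the search exhausts $\mathcal C$, then the ensuing call is valid and returns a stationary point.

To prove (F4), put $\Psi=\Phi+2\|\cdot-x\|$ and $U'=U\cap\bigcup\mathcal C$. A point of $\partial U'$ lies in $\partial U$ or in an inactive cell. In both cases $\Psi>\Psi(x)$ there, by (3). Also $\Psi\ge\Psi(x)-R/5$ on $U'$, so a descent by $R$ is impossible.

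**Lemma 3.** A cut at size $m$ either lowers $\Phi(x)$ by at least $mw/4$, or leads to a stationary point at an additional expected cost of $O(\rho^3)$.

*Proof.* The search joins $x$ to the opened cell by a chain of active cells near $x$. By (F2), (F3) and $R\ll mw$, we get $x\in Q_i\cap\bigcup Z$ and $\operatorname{dist}(x,\partial Q_i)\ge mw/3$. Any move made by the cut therefore lowers $\Phi$ by at least $mw/4$.

Suppose no move is made. Put $\Psi=\Phi+2\|\cdot-x\|$ and $U'=U\cap Q_i\cap\bigcup Z$. We claim that $\Psi(y)>\Psi(x)$ for all $y\in\partial U'$.

- If $y\in\partial U$, this is immediate.
- If $y\in\partial Q_i$, then (3) gives $\Phi(y)+\|y-x\|\ge\Phi(x)-R/5$, while $\|y-x\|>R$.
- Otherwise $y$ lies in a coarse cell of $Q^+$ that is adjacent to $Z$ but not in $Z$. By (5), this cell lies in $\Omega$. It is not in $S$, so (F3) gives $\Phi(y)>\Phi(x_1)\ge\Phi(x)$.

Only $O(\rho^6)$ fine cells meet $U'$, and all of them are known. Take representatives with respect to $(\Psi,U')$, and evaluate $\rho^3$ of these cells at random. From the lowest point among their representatives and $x$, descend by $2R$ within $U'$, reaching a point $y$.

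The cells with $\Psi(z_C)\le\Psi(y)+R$ are lower than every sampled cell. Their expected number is thus $O(\rho^3)$. Explore the component $\mathcal C$ of these cells that contains $y$. Let $y'$ be the lowest point among $y$ and the representatives in $\mathcal C$.

As in (F4), the problem $(\Psi,U'\cap\bigcup\mathcal C,y',R)$ is valid and admits no descent by $R$. The old solver returns a stationary point. ∎

Call a step *fat* if its coarse cell is fat, and *thin* otherwise.

**Lemma 4.** The expected number of thin steps is $O(n/v)$.

*Proof.* Give each cut at size $m$ the credit $mw/4$. By Lemma 3, the total credit of a run is at most $n+\rho^2w\le2n$.

At a thin step, let $m$ be the smallest size at which the cell is thin. A cut at $m$ occurs with conditional probability $1/(\rho m)$. The conditional expected credit of the step is therefore $w/(4\rho)=v/4$. ∎

**Lemma 5.** A probe of $Q$ has expected cost $\lesssim p(Q)$.

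*Proof.* The retention probabilities telescope. Hence a subcube $Q'$ is reached with probability at most $p(Q')/p(Q)$.

The work done at $Q'$ itself has expectation $O(\lambda p(Q'))$. In the first case of the procedure this follows from $s(Q')\le2\rho^3$. In the second case the work consists of computing eight prices.

By (7) and the bounded overlap of enlarged cubes, the heavy subcubes of any one size satisfy

$$\sum_{Q'}p(Q')^2=O\Big(\rho^3\sum_{Q'}s(Q')\Big)=O(\rho^3s(Q))=O(p(Q)^2).$$

Every other cube reached is $Q$, or one of the eight subcubes of $Q$ or of a heavy cube. By (8), each size therefore contributes $O(\lambda p(Q))$ to the expected cost. There are $O(\log n)$ sizes. ∎

To count fat steps, we arrange the cubes into a forest. A *leaf cube* is a cube that is maximal among the light cubes of size at most $\rho^2$. Cubes of size $1$ are light, so the leaf cubes tile $\Omega$.

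The children of a leaf cube are its fine cells that meet $U$ and lie in fat coarse cells. Each such fine cell has price $1$. The children of a cube that strictly contains a leaf cube are those of its eight subcubes that are not roots. Every fat step then occurs at a descendant of exactly one root.

For a set $\mathcal A$ of fine cells, define its *content* recursively by

$$H_{\mathcal A}(C)=\mathbf 1_{C\in\mathcal A},\qquad H_{\mathcal A}(Q)=\min\Big(p(Q),\sum_{Q'\text{ child of }Q}H_{\mathcal A}(Q')\Big).$$

This is the least total price of a family of nodes covering the part of $\mathcal A$ that descends from $Q$.

**Lemma 6.** Let $Q$ be a cube of the forest. A probe of $Q$ evaluates a cell of $\mathcal A$ with probability at least

$$\frac{H_{\mathcal A}(Q)}{2p(Q)(\log_2M+4)}.$$

*Proof.* A fat cell $z$ satisfies $|Z(z,m)|\ge m^3/\rho^3$ for every power of two $m\le\rho^2$. For $m\ge\rho^{3/2}$ this is the definition. For smaller $m$, the component $Z(z,\rho^{3/2})$ contains a connected set of $m$ cells that includes $z$. This set lies in $Z(z,m)$, and $m\ge m^3/\rho^3$.

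At a leaf cube, the procedure thus finds all fat cells with probability at least $1/2$. If $a$ children of the leaf belong to $\mathcal A$, one of them is probed with probability at least

$$\tfrac12\big(1-e^{-a/\rho^3}\big)\ge\tfrac14\min(1,a/\rho^3).$$

For a descendant cube $Q'$, let $q(Q')$ be the smallest price on the path from $Q$ to $Q'$. It equals $\rho^3$ at leaf cubes, and it is at least $p(Q')/2$ by (8). Define $H'$ like $H_{\mathcal A}$, with $q$ in place of $p$. Then $H'\ge H_{\mathcal A}/2$.

We claim that if $Q'$ has size $2^j$, then $\mathrm{Probe}(Q',q(Q'))$ hits $\mathcal A$ with probability at least $u/(j+4)$, where $u=H'(Q')/q(Q')\le1$. We have proved this at leaf cubes. At other cubes, independence and induction give the lower bound

$$1-e^{-u/(j+3)}\ge\frac{u}{j+3+u}\ge\frac u{j+4}.$$

Taking $Q'=Q$ completes the proof. ∎

**Lemma 7.** W.h.p., the number of fat steps is $\lesssim n/v$.

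*Proof.* Let $N(Q)$ count the steps at descendants of a cube $Q$ of the forest. If there are $\lceil\lambda p(Q)\rceil$ such steps, then, except with probability $e^{-\lambda}$, one of them draws $b\ge p(Q)$. Consider the first step that does.

Operation 4 probes $Q$, moves to $x'$, and then moves to a point $x''$ with

$$\Phi(x'')+\|x''-x'\|\le\Phi(x')-2R.$$

All later iterates are $\preceq x''$. By the triangle inequality, every cell that is active later belongs to

$$\mathcal A(x')=\{C:\ z_C\preceq x',\ z_C\ne x'\}.$$

By minimality of $x'$, this set contains no probed cell.

Before the probes are run, there are only polynomially many candidates for $x'$: the iterate and the representatives of fine cells. Lemma 6, the $\lambda$ repetitions and a union bound show that w.h.p.

$$H_{\mathcal A(x')}(Q)\le p(Q)/2.$$

So all later steps below $Q$ are covered by proper descendants whose prices sum to at most $p(Q)/2$.

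W.h.p. these conclusions hold for all $Q$ at once. A fine cell is opened at most once. Induction up the forest now gives $N(Q)\le4\lambda p(Q)$, because

$$N(Q)\le2\lambda p(Q)+4\lambda\cdot p(Q)/2.$$

By (F1) and (F2), all steps occur within distance $2R$ of a polygon of length at most $n$. For $\rho^2<m\le M$, they therefore occupy $O(n/(mw))$ cubes of size $m$. A root of this size has price $\rho m$. The occupied roots of one size thus have total price $O(n\rho/w)=O(n/v)$. Summing over sizes proves the lemma. ∎

**Proof of Theorem 1.** By (5), the preparation has expected cost $\lesssim\rho M+h^\theta\lesssim h^\theta$.

In operation 4, a price needs to be computed only if $\max(\rho^3,\rho m)\le b$. By Lemma 5, a step with budget $b$ has expected cost $\lesssim b$. Moreover $\mathbb E b=O(\log n)$. The final search for a stationary point occurs at most once and has expected cost $O(\rho^3)$.

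The number of steps is always $O(n^3)$. By Lemmas 4 and 7, its expectation is $\lesssim n/v$. Markov's inequality shows that Algorithm 1 stops within $\lesssim h^\theta$ queries with probability at least $1/2$.

The correctness of its output does not depend on any probabilistic event. Restarting whenever this query bound is exceeded therefore gives expected cost $\lesssim h^\theta$. All calls to the old solver have order at most $k+3$. By (4), every exponent greater than

$$\frac{\theta}{1+\theta-\mathcal T(\theta)}$$

is attainable. This expression is continuous in $\theta$ and is less than $\theta$ on $(\theta_\beta,1]$. Together with Lemma 1, this shows that the infimum of the attainable exponents is at most $\theta_\beta$.

Finally, fix $\theta>\theta_\beta$. Take $g(x)=\delta^{-\beta}f(\delta x)$, $\varphi=0$, $U=\mathbb R^3$ and $n=\delta^{-\beta}+1$. A descent by $n$ from the origin is impossible, so the solver returns $x$ with $\|\nabla f(\delta x)\|\le A_0\delta^{\beta-1}$. Choose $\delta$ so that this equals $\epsilon$. The expected cost is $O(\epsilon^{-\theta\beta/(\beta-1)})$, and $\theta$ can be taken arbitrarily close to $\theta_\beta$. ∎

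### 4.2 Proof of Theorem 2

In this section $\theta=\theta_\beta$, and points are written $x=(t,y)\in\mathbb R\times\mathbb R^2$. The hard function contains a descending valley that passes through a sequence of rooms. Each room holds a smaller copy of the whole construction, followed by a concealed exit.

#### 4.2.1 An adversary lemma

**Lemma 8.** Consider a random function, $\sigma$-fields $\mathcal G_1,\dots,\mathcal G_I$, and random sets $E_1,\dots,E_I$. Suppose that for each $i$ there is a $\mathcal G_i$-measurable prediction of the oracle's answers that is correct outside $E_i$. Put $\pi_i(x)=\mathbb P(x\in E_i\mid\mathcal G_i)$, and suppose that always

$$\sup_x\sum_i\pi_i(x)\le\Gamma.$$

If an algorithm making $N$ queries outputs a point of $\bigcap_iE_i$ with probability at least $2/3$, then $N+1\ge I/(9\Gamma)$.

*Proof.* Fix the algorithm's internal randomness so that the success probability remains at least $2/3$. Treat its output as query $N+1$.

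For each $i$, simulate the algorithm on the $i$th prediction. The simulated queries are $\mathcal G_i$-measurable. Stop the simulation when the sum of $\pi_i$ over its queries first reaches $1/3$. The probability that a query before this moment lies in $E_i$ is at most $1/3$.

With probability at least $1/3$, no such query lies in $E_i$ and the real run succeeds. On this event the stopping moment must occur, and the two runs make the same queries up to and including it. The real queries $x_j$ therefore satisfy $\mathbb E\sum_j\pi_i(x_j)\ge1/9$. Summing over $i$ proves the lemma. ∎

#### 4.2.2 Valleys without stationary points

Fix a $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We require $\psi'>0$ on $(0,1)$ and $\psi(z)+\psi(1-z)=1$. Put

$$\Lambda(z)=\int_{-\infty}^z\psi,\qquad \eta(y)=\psi(2-|y_1|)\,\psi(2-|y_2|).$$

Then $\Lambda(z)=z-\frac12$ for $z\ge1$. Also, $\|\nabla\eta\|$ is bounded away from zero on $\{1/4\le\eta\le3/4\}$.

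**Lemma 9.** On some time interval, let

$$B(t,y)=A\,W(t,y)+D(t)\,\eta\Big(\frac{y-\gamma(t)}{\omega(t)}\Big).\tag{9}$$

Suppose that $A\ge0$ is constant, $D'=2$, $D\ge\omega$ and $\|\gamma'\|+|\omega'|\lesssim1$. Assume one of the following:

(i) $W=\eta((y-\gamma(t))/w)$ for a constant $w$.

(ii) $W=1$ near the support of the second term, and $\partial_tW\lesssim\|\nabla_yW\|$ everywhere.

Then $\|\nabla(t-B)\|\gtrsim1$.

*Proof.* In case (i), the $y_j$-derivatives of the two terms have the same sign for each $j$, so they cannot cancel. Writing $\eta$ for the value of the inner bump, the chain rule gives

$$|\partial_tB-2\eta|\lesssim\|\nabla_yB\|.$$

If $\eta\notin[1/4,3/4]$, then $|1-2\eta|\ge1/2$, and the claim follows. Otherwise $\|\nabla_yB\|\gtrsim D/\omega\ge1$.

In case (ii), the same argument applies near the support of the second term. Elsewhere $\partial_tB\lesssim\|\nabla_yB\|$. So either $1-\partial_tB\ge1/2$ or $\|\nabla_yB\|\gtrsim1$. ∎

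#### 4.2.3 The recursive construction

**Definition 2.** For a length $R$, put $v=R^{1/\beta}$ and $r=R^{\theta+3/(2\beta)-1/2}$. A *passage* of length $R$ and *load* $\Gamma$ is a random $C^\infty$ function $B(t,y)$ built from finitely many independent variables. It has an endpoint $Y\in[-r,r]^2$ and $I\asymp R^\theta$ *checkpoints* $\mathcal G_i$. Each checkpoint is the $\sigma$-field generated by some of the variables. We require the following properties.

**(P1)** $B=(R+2t)\eta(y/v)$ for $t\le0$, and $B=(R+2t)\eta((y-Y)/v)$ for $t\ge R$. For $0\le t\le R$, the function vanishes when $y\notin[-2r,2r]^2$, and $\|\nabla^kB\|\lesssim R^{1-k/\beta}$ for $0\le k\le\beta$.

**(P2)** $\|\nabla(t-B)\|\gtrsim1$ for $0\le t\le R$.

**(P3)** On $[0,R]\times\mathbb R^2$, the value and all derivatives of $B$ have a $\mathcal G_i$-measurable prediction that is correct outside a set $E_i$. These sets satisfy $\sup_x\sum_i\mathbb P(x\in E_i\mid\mathcal G_i)\lesssim\Gamma$.

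**(P4)** The suprema of the conditional densities of $Y$ given $\mathcal G_i$ have sum $\lesssim R^\theta/r^2$.

A passage of load $R^\theta$ is easy to construct. Take $Y$ uniform on $[-r,r]^2$, take $\lceil R^\theta\rceil$ trivial checkpoints, and put

$$B=(R+2t)\,\eta\big((y-\psi(t/R)Y)/v\big).\tag{10}$$

Since $v\le r\le R$, property (P1) follows from the chain rule and (P2) from Lemma 9. Properties (P3) and (P4) are immediate.

**Lemma 10.** A passage of large length $R$ and load $\Gamma\ge1$ yields a passage of length $n=R^{1+\beta\theta/3}$ with the same load.

*Proof.* We call the given passage the *child*.

**Parameters.** With $v$ and $r$ as in Definition 2, put

$$c=R^\theta,\quad w=c^{1/3}v=n^{1/\beta},\quad L=c^{1/2}w,\quad \ell=cv,\quad u=L^{1/\beta},\quad r'=\sqrt{Lw}.$$

Their logarithms to base $R$, rounded to three decimals, are as follows.

| | $v$ | $u$ | $w$ | $r'$ | $r$ | $R$ | $L$ | $\ell$ | $n$ |
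|---|---|---|---|---|---|---|---|---|---|
| $\beta=2$ | 0.500 | 0.521 | 0.717 | 0.880 | 0.901 | 1 | 1.043 | 1.151 | 1.434 |
| $\beta=3$ | 0.333 | 0.338 | 0.605 | 0.810 | 0.816 | 1 | 1.014 | 1.150 | 1.816 |

Each quantity is thus $\ll$ the next. We also have

$$r^2R=L^2w=\ell^3/c,\qquad cu^2\ll Lw.\tag{11}$$

The exponents in the last relation are $1.694<1.760$ for $\beta=2$, and $1.492<1.619$ for $\beta=3$.

The identity $\mathcal T(\theta)=\theta$ says that $n^\theta=n/v=cn/\ell$. It follows that the radius in Definition 2 for length $n$ is $\bar r=\sqrt{n\ell}$.

**Stages.** Let $K=\lfloor n/(3\ell)\rfloor$. Run a $K$-step random walk from $0$ with increments uniform on $[-\ell,\ell]^2$. Fold each coordinate into $[-\bar r,\bar r]$ by reflection. Call the resulting points $y^0=0,y^1,\dots,y^K$.

A sum of $k$ one-dimensional increments has a unimodal density bounded by $O(1/(\ell\sqrt k))$. After folding, the bound is $O(1/(\ell\sqrt k)+1/\bar r)$, and $\bar r\ge\ell\sqrt K$. Hence, given the first $j$ increments,

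$$y^{j+k}\text{ has density }O\big(1/(k\ell^2)\big).\tag{12}$$

Stage $j$, for $0\le j<K$, occupies the time interval $[3\ell j,3\ell(j+1)]$. Outside the rooms described below, the new passage is the valley

$$B=(n+2t)\,\eta\big((y-\gamma(t))/w\big).\tag{13}$$

In stage $j$, the center $\gamma$ first waits at $y^j$ for an independent time that is uniform on $[0,\ell]$. A room of duration at most $7L$ follows. The center then rests at the room's exit position $y^{\rm out}$ until time $3\ell j+2\ell$. In the last $\ell$ time units it travels to $y^{j+1}$.

After stage $K-1$, the center rests at the new endpoint $y^K$. Unless stated otherwise, a quantity changes between two values by interpolation with $\psi$, rescaled to the time interval in question.

**Rooms.** Translate coordinates so that the room starts at time $s=0$ and position $y=0$. For $a=(a_1,a_2)$, define

$$\Pi_a(y)=\prod_{i=1}^2\psi\Big(2+\frac{a_i-|y_i|}{w}\Big).$$

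This function equals $1$ when $|y_i|\le a_i+w$ for both $i$, and $\Pi_0=\eta(\cdot/w)$.

Split the current amplitude in (13) as $A+R/2$. Use the form (9) with $D(s)=R/2+2s$ and $W=\Pi_a$. Initially $a=0$, $\gamma=0$ and $\omega=w$. The room consists of eight phases.

1. In time $R/8$, decrease $\omega$ from $w$ to $v$.
2. In time $R/8$, increase $a$ to $(3r,3r)$. Now $D=R$.
3. For time $R$, replace the second term of (9) by an independent copy of the child. At the end, $\gamma$ equals the child's endpoint $Y$.
4. In time $R$, increase $\omega$ to $u$ and decrease $a$ to $(3r',3r')$. In this phase and the next, keep $\gamma_i=Y_ia_i/(3r)$.
5. In time $L$, deform $a$ to $(3L,3w)$ by interpolating $\log a_1$ and $\log a_2$. The product $a_1a_2=9Lw$ stays fixed.
6. In time $L$, add to $\gamma_1$ an independent variable $X$ that is uniform on $[-L,L]$.
7. Draw $T$ uniformly from $[0,L]$. For a local time $s'\in[0,3L]$, add
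$$w\Lambda\big((s'-T)/w\big)-w\Lambda\big((s'-2L)/w\big)$$
to $\gamma_2$. During this phase, use
$$W=1-(1-\Pi)\big(1-\eta((y-\gamma)/w)\big),\qquad \Pi=\big(1-\psi((s'-2L)/L)\big)\Pi_a.$$
8. Now $W=\eta((y-\gamma)/w)$. In time $L$, increase $\omega$ to $w$.

At the start of phase 7, $|\gamma_1|\le2L$ and $|\gamma_2|\le w$. The new bump is therefore supported where $\Pi_a=1$, and $W=\Pi_a$ until $s'=T$. At the end of phase 8, the two terms recombine into (13). All joins are $C^\infty$, because $\psi$ is flat at $0$ and $1$.

**Verification of (P1).** Outside the child, every varying parameter $\gamma_i$, $a_i$ or $\omega$ has $k$th derivative $\lesssim w^{1-k}$ for $1\le k\le\beta$. Also $\omega\le w$.

By the chain rule, the $k$th derivatives of $AW$ and of (13) are $\lesssim nw^{-k}=n^{1-k/\beta}$. Those of the inner term are $\lesssim D\omega^{-k}$. We have $D=O(R)$ through phase 4 and $D=O(L)$ afterwards, so $D=O(\omega^\beta)$ throughout. Hence $D\omega^{-k}=O(\omega^{\beta-k})=O(n^{1-k/\beta})$.

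The child satisfies the derivative bounds by hypothesis. Finally, the support stays within $O(L)\ll\bar r$ of $[-\bar r,\bar r]^2$.

**Verification of (P2).** Lemma 9(i) covers (13) and phases 1 and 8.

In phases 2, 4, 5 and 6, the function $W=\Pi_a$ equals $1$ near the inner term, and

$$|\partial_tW|\le\sum_i|a_i'|\,|\partial_{y_i}W|.$$

So Lemma 9(ii) applies.

In phase 3, $W$ is independent of time and equals $1$ near the child's support. There we use (P2) for the child. Elsewhere $\partial_t(t-B)=1$.

In phase 7, $W=1$ near the inner term because $u\ll w$. Off the support of $\eta((y-\gamma)/w)$, we have $\partial_tW=\partial_t\Pi\le0$. On that support, $y_2\ge-3w$, and so $\partial_{y_2}\Pi\le0$. Since $0\le\gamma_2'\le1$,

$$(\partial_t+\gamma_2'\partial_{y_2})W=\big(1-\eta((y-\gamma)/w)\big)(\partial_t+\gamma_2'\partial_{y_2})\Pi\le0.$$

Thus $\partial_tW\le\|\nabla_yW\|$, and Lemma 9(ii) applies again.

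**Checkpoints and (P4).** For each stage $j$ and each checkpoint of its child, form a new checkpoint. It reveals

- all variables of earlier stages, including the first $j$ walk increments;
- the waiting time in stage $j$;
- the information in the child's checkpoint.

There are $\asymp c$ checkpoints per stage, and $\asymp Kc\asymp n^\theta$ in all. By (12), the conditional densities of $y^K$ have suprema summing to

$$O\Big(\sum_{k=1}^K\frac c{k\ell^2}\Big)\lesssim\frac c{\ell^2}=\frac{n^\theta}{\bar r^2}.$$

This is (P4).

**Verification of (P3).** A checkpoint in stage $j$ predicts $B$ exactly up to the start of phase 3 of that stage. In phase 3 it predicts $A\Pi_a$ plus the child's prediction. It predicts $A\Pi_a$ in phases 4–6, $A\Pi$ in phase 7, and zero afterwards.

Fix $x=(t,y)$. Checkpoints of stages after $t$ make no error at $x$. We consider the other checkpoints in two groups.

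*Checkpoints of the stage containing $t$.* They all know the waiting time, and hence the phase at time $t$. In phase 3, their error probabilities sum to $\lesssim\Gamma$ by hypothesis.

In phases 4–6, and in phase 7 before $T$, an error requires $\|y-\gamma\|_\infty\le2u$. Here $\gamma$ is a linear image of $Y$ plus an independent shift. The determinant of the linear map is at least $Lw/r^2$. By (P4) for the child and (11), the error probabilities sum to

$$\lesssim u^2\cdot\frac{r^2}{Lw}\cdot\frac c{r^2}\le1.$$

From $T$ onwards, an error requires $\|y-\gamma\|_\infty\le2w$. Before the final travel, and conditionally on $Y$, this confines each of $X$ and $T$ to an interval of length $O(w)$. Its probability is therefore $O(w^2/L^2)=O(1/c)$.

During the travel, $\gamma$ is a convex combination of $y^{\rm out}$ and $y^{j+1}$. These points are conditionally independent, and both have density $O(L^{-2})$. One of the two coefficients is at least $1/2$, so the error probability is again $O(1/c)$. In both cases, the sum over the stage's checkpoints is $O(1)$.

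*Checkpoints $k\ge1$ stages before $t$.* The prediction is zero, so an error requires $x\in\operatorname{supp}B$. The starting position of the stage containing $t$ obeys (12), and it is independent of that stage's variables. There are three ways to hit the support.

- The support of a room has volume $O(r^2R+L^2w)=O(\ell^3/c)$. It is translated by the starting position and by the uniform waiting time. It therefore contains $x$ with probability $O(1/(kc))$.
- A resting valley contains $x$ with probability $O(w^2/(k\ell^2))=O(1/(kc))$.
- A traveling valley can contain $x$ only if the stage starts within $O(\ell)$ of $y$. This has probability $O(1/k)$. Given the walk up to that stage, the previous argument supplies a further factor $O(1/c)$.

The final rest at $y^K$ is covered by the second case, regarded as stage $K$. Summing over all checkpoints of earlier stages gives $O(\sum_{k\le K}1/k)=O(\log n)$. This proves (P3). ∎

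#### 4.2.4 Completion of the proof

Fix an integer $J$. Start from (10) with length $R_0$, and apply Lemma 10 $J$ times. This gives a passage $B$ of length $n=R_0^{(1+\beta\theta/3)^J}$ and load $R_0^\theta$. Let $Y$ be its endpoint, let $\bar r\ll n$ be its radius, and put $w=n^{1/\beta}$.

Redefine $B$ outside $[0,n]$ by

$$B=\begin{cases}\Lambda(n+2t+\tfrac12)\,\eta(y/w),&t\le0,\\[2pt](n+2t)\big(1-\psi((t-n)/w)\big)\,\eta((y-Y)/w),&t\ge n.\end{cases}$$

With $\langle y\rangle=\sqrt{1+\|y\|^2}$, set

$$g(t,y)=t-B(t,y)+3\Lambda\big(\langle y\rangle-t-n/4\big).$$

This function is $C^\infty$. Its first and third terms sum to at least $-n/4-3$. Hence

$$g(0)-\inf g\lesssim n,\qquad \|\nabla^kg\|\lesssim n^{1-k/\beta}\quad(1\le k\le\beta).\tag{14}$$

We claim that $\|\nabla g\|\gtrsim1$ outside the set

$$E=[n,n+w]\times\big(Y+[-2w,2w]^2\big).$$

Write $\chi=\psi(\langle y\rangle-t-n/4)$.

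Suppose first that $t\ge0$. Near the support of $B$ we have $\chi=0$, and (P2) applies outside $E$. Off the support, $\nabla g=(1-3\chi,\,3\chi\nabla\langle y\rangle)$. This is bounded away from zero, since $\chi>0$ implies $\|\nabla\langle y\rangle\|\ge1/2$.

For $t\le-n/3$, we have $\chi=1$ and $\partial_tB\ge0$. So $\partial_tg\le-2$.

For $-n/3\le t\le0$, we have $\partial_tg=1-3\chi-2\eta(y/w)$. The two contributions to each $y_i$-derivative have the same sign. There are three cases.

- If $\eta\ge3/4$, then $\partial_tg\le-1/2$.
- If $1/4\le\eta\le3/4$, then $\|\nabla_yg\|\gtrsim n/w$.
- If $\eta\le1/4$, then $\|y\|\ge w$. Either $\chi\le1/12$ and $\partial_tg\ge1/4$, or else $\|\nabla_yg\|\ge1/8$.

This proves the claim.

Extend each checkpoint's prediction of $B$ exactly to $t<0$ and by zero to $t>n$. Add $E$ to each set $E_i$. In the notation of Lemma 10, property (P4) shows that this increases the sum in (P3) by $\lesssim w^2c/\ell^2\le1$. By Lemma 8, finding a point of $E$ with probability $2/3$ requires $\gtrsim n^\theta/R_0^\theta$ queries.

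Finally, put

$$f(x)=\frac{g(n^{1/\beta}x)}{n\log^an}.$$

By (14), $f$ satisfies A1 if the constant $a$ is large enough. Outside the rescaled set $E$, we have $\|\nabla f\|\gtrsim n^{-(\beta-1)/\beta}$. We can therefore choose $n=\epsilon^{-\beta/(\beta-1)+o(1)}$ so that all solutions of (1) lie in this set.

Since $\log R_0/\log n=(1+\beta\theta/3)^{-J}$ tends to $0$ as $J\to\infty$, a sufficiently large fixed $J$ gives the theorem. ∎

### 4.3 Proofs of the corollaries

**Proof of Corollary 1.** Choose $\epsilon$ so that the bound on the expected cost in Theorem 1 is $N/(2\lceil\log^2N\rceil)$. Run the algorithm $\lceil\log^2N\rceil$ times, cutting off each run at twice this cost. If every run fails, output $0$. This happens with probability at most $2^{-\log^2N}$, and A1 implies $\|\nabla f(0)\|^2\le2$. The upper bound follows on letting $\zeta\to0$.

Conversely, if $N<\epsilon^{-e_\beta+\zeta}$, Theorem 2 gives an objective with $\mathbb E\|\nabla f(\hat x)\|^2\ge\epsilon^2/3$. ∎

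**Proof of Corollary 2.** Rescale as in Section 4.1, with $\delta\asymp\epsilon^{1/(\beta-1)}$ and $n\asymp\delta^{-\beta}$. A median of means, using $O((1+\sigma_0^2\delta^{-2\beta})\log n)$ measurements, estimates one value of $g$ to within $1$ except with probability $n^{-3}$.

For $k\in\mathbb Z^3$, let $\hat P_k$ interpolate such estimates on $k+[-1,1]^3$. Put $\hat g=\sum_k\chi_k\hat P_k$, where the $\chi_k$ are translates of a smooth function, supported in these cubes and summing to $1$. An exact value of $\hat g$ requires $O(1)$ estimates, which we store.

Suppose all estimates are accurate. Near any point, let $P$ be the Taylor polynomial of $g$ of degree $\beta-1$. Then

$$\hat g=P+\sum_k\chi_k(\hat P_k-P),$$

and the relevant polynomials $\hat P_k-P$ have bounded coefficients. Hence $|\hat g-g|$, $\|\nabla\hat g-\nabla g\|$ and $\|\nabla^\beta\hat g\|$ are all $O(1)$. Apply the solver of Section 4.1 to a constant multiple of $\hat g$, and cut it off at ten times its bound on the expected cost. With probability at least $9/10$, it returns a point with $\|\nabla g\|=O(1)$.

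In general, compare the actual run with the run in which every inaccurate estimate is replaced by the true value. The two agree until an inaccurate estimate is used. Only $O(n)$ estimates are used, so this has probability $O(n^{-2})$. This proves the upper bound.

The lower bound follows from Theorem 2, since an exact oracle can simulate the noise. ∎

## 5 Conclusions and future work

We determined the optimal exponent for finding stationary points on $\mathbb R^3$ by randomized measurements, under a Lipschitz gradient and under a Lipschitz Hessian. It is attained by perturbing on all scales with a heavy-tailed sampling budget, and access to derivatives does not improve it.

The results count measurements only and are sharp up to $\epsilon^{o(1)}$. We make no claim about practical performance. The proofs use dimension three, and they use the inequality $5\theta_\beta/6+1/\beta>1$, which fails at $\beta=4$. It would be of interest to find the exact exponents in dimensions four and five, under higher smoothness, and for independent noise above the level in Corollary 2.
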